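# The maximum principle for the periodic wave equation with bounded controllers: a criterion and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the time periodic Dirichlet wave equation on a bounded Lipschitz domain, with a distributed control $|u|\le1$, a convex integral cost and a continuous forcing of supremum norm less than one. We characterize the domains and periods for which an integrable adjoint state always exists. In each dimension $n\ge2$ we construct a domain with analytic boundary on which, for every period in $\pi\mathbb Q$, it fails to exist for a quadratic cost and a suitable forcing. This gives a negative answer to a question of Barbu.

**Keywords**

Periodic wave equation, maximum principle, interiority condition, singular measures, Simons' inequality

## 1 INTRODUCTION

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, let $T>0$ and put $Q=\Omega\times(\mathbb R/T\mathbb Z)$. The subject of this paper is the problem

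*Minimize*
$$\int_Q\big(g_0(x,y)+h_0(u)\big)\,dx\,dt\tag{1}$$
*subject to $y\in L^2(Q)$, $|u|\le1$ a.e. in $Q$, and*
$$\mathcal Wy:=y_{tt}-\Delta y=u+f\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega.\tag{2}$$

The hypotheses are the following.

(i) $g_0:\Omega\times\mathbb R\to\mathbb R$ is measurable in $x$, convex in $y$, and $|g_0(x,y)|\le C(1+y^2)$. The function $h_0$ is convex and continuous on $[-1,1]$ and equals $+\infty$ elsewhere.

(ii) $f\in C(\overline Q)$ and $\|f\|_\infty<1$.

An *adjoint state* for an optimal pair $(y^*,u^*)$ is a function $p\in L^1(Q)$ such that, for some $\eta\in L^2(Q)$,
$$\mathcal Wp=-\eta,\qquad \eta\in\partial g_0(x,y^*),\qquad p\in\partial h_0(u^*)\quad\text{a.e. in }Q.\tag{3}$$
The maximum principle is the assertion that an adjoint state exists.

Barbu (1996) proved the maximum principle for linear periodic systems under an interiority condition in the control space, his hypothesis (jjj). When the control acts on all of $\Omega$, this covers the wave equation on every domain. However, it excludes pointwise bounds, since the set $\{|u|\le1\}$ has no interior in $L^2(\Omega)$. His closing remark records that for $n=1$ interiority in $L^\infty(\Omega)$ is enough (Barbu (1997)), and leaves open the case of a general $\Omega\subset\mathbb R^n$. For the constraint $|u|\le1$, Hypothesis (ii) is such an interiority condition, with continuity in $x$ added.

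We show that this extension is false, and determine when it is true. By Theorem 1, the maximum principle holds under (i), (ii) exactly when the singular part of every measure $w$ with $\mathcal Ww\in L^2(Q)$ is a free wave. By Theorem 2, this property fails on certain domains with analytic boundary in every dimension $n\ge2$, for all $T\in\pi\mathbb Q$. In the plane, the domain lies between an ellipse and a parallel curve. The property also fails on a convex domain for each $n\ge4$ (with $T=4$), and for some nonhomogeneous strings.

The obstruction is a periodic wave front which leaves a tail behind it. Because of the tail, the mean of $\mathcal Wy$ over the front is determined by integrals over $Q$. The bound on $u$ then acts as a hidden state constraint on a set of measure zero.

Let us indicate the sources of the tools. The duality between integral functionals and measures is that of Rockafellar (1971). The necessity proof rests on an inequality of Simons (1972). The link between dual attainment in $L^1$ and continuity under bounded a.e. convergence is known for convex risk measures (Jouini et al. (2006)); see also Orihuela and Ruiz Galán (2012). The fronts are built from the classical progressing wave expansion (Friedlander (1958)) and the attractive curvature potential of bent strips (Exner and Šeba (1989)). Recent work on periodic solutions, such as Muha et al. (2026), studies resonance and loss of derivatives in damped systems without control constraints. We know of no earlier counterexample to the maximum principle under (i), (ii).

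## 2 MEASURE SOLUTIONS OF THE PERIODIC WAVE EQUATION

Let $\{\varphi_j\}$ be an orthonormal basis of real Dirichlet eigenfunctions, $-\Delta\varphi_j=\lambda_j^2\varphi_j$, and let $\mu_k=2k\pi/T$ for $k\ge0$. We call *modes* the nonzero functions $\varphi_j(x)\cos\mu_kt$ and $\varphi_j(x)\sin\mu_kt$, and denote their linear span by $\mathcal D$. The operator $\mathcal W$ multiplies such a mode by $\lambda_j^2-\mu_k^2$.

Since $\Omega$ is Lipschitz, each $\varphi_j$ is continuous on $\overline\Omega$ and vanishes on $\partial\Omega$. The eigenfunction expansion of a function in $C_c^\infty(\Omega)$ converges in the domain of every power of $\Delta$, hence uniformly. Thus $\mathcal D$ is dense in $C_0(Q)$.

Let $\mathcal M=C_0(Q)^*$ be the space of finite signed measures on $Q$, with the total variation norm $\|\cdot\|$. We write $w=w_a+w_s$ for the Lebesgue decomposition and regard $w_a$ as an element of $L^1(Q)$. For $w,\zeta\in\mathcal M$, the equation $\mathcal Ww=\zeta$ means
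$$\langle w,\mathcal W\varphi\rangle=\langle\zeta,\varphi\rangle,\qquad\forall\varphi\in\mathcal D.\tag{4}$$
For functions in $L^2(Q)$ this is the usual notion of weak periodic solution. Integrals without further indication are taken over $Q$.

**Definition 1** *The pair $(\Omega,T)$ has the splitting property if $\mathcal Ww_s=0$ for every $w\in\mathcal M$ such that $\mathcal Ww\in L^2(Q)$.*

The property holds, for instance, if $|\lambda_j^2-\mu_k^2|\ge c>0$ for all but finitely many pairs $(j,k)$. In that case (4) shows that $w\in L^2(Q)$.

**Proposition 1** *Let $w\in\mathcal M$ and $\mathcal Ww=\zeta\in L^2(Q)$. Let $y\in L^2(Q)$ and $\mathcal Wy=u+f$, where $u\in L^\infty(Q)$ and $f\in C(\overline Q)$. Then*
$$\Big|\int\zeta y-\int w_a(u+f)-\langle w_s,f\rangle\Big|\le\|w_s\|\,\|u\|_\infty.\tag{5}$$
*In particular, if $w\in L^1(Q)$, then*
$$\int y\,\mathcal Ww=\int w\,\mathcal Wy.\tag{6}$$

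*Proof.* Let $K_N$ denote convolution in $t$ with the Fejér kernel. For $k\le N$, all but finitely many of the numbers $\lambda_j^2-\mu_k^2$ exceed $1$. By (4), the coefficients of $K_Nw$ with respect to the modes are therefore square summable. As $\mathcal D$ is dense in $C_0(Q)$, we get $K_Nw\in L^2(Q)$, and Parseval's identity gives
$$\int(K_Nw)(u+f)=\int(K_N\zeta)y.$$
Moreover, $K_Nw_s=K_Nw-K_Nw_a$ is an integrable function of norm at most $\|w_s\|$. We obtain
$$\int(K_N\zeta)y-\int(K_Nw_a)(u+f)-\langle w_s,K_Nf\rangle=\int(K_Nw_s)u.$$
Now $K_N\zeta\to\zeta$ in $L^2$, $K_Nw_a\to w_a$ in $L^1$, and $K_Nf\to f$ uniformly. This proves (5). $\square$

By (6) and convexity, every admissible pair which satisfies (3) is optimal. The question is whether the converse holds.

## 3 THE MAXIMUM PRINCIPLE

Among the costs allowed by (i) is the quadratic one,
$$\frac12\int(y^2+u^2),\qquad|u|\le1.\tag{7}$$
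Under (ii) the admissible pairs form a closed convex subset of $L^2(Q)\times L^2(Q)$ containing $(0,-f)$. Hence (7) has exactly one optimal pair.

**Theorem 1** *For a bounded Lipschitz domain $\Omega$ and $T>0$, the following are equivalent.*

(a) *$(\Omega,T)$ has the splitting property.*

(b) *Under Hypotheses (i), (ii), every optimal pair of problem (1) has an adjoint state in $L^1(Q)$.*

(c) *For the cost (7) and every $f$ satisfying (ii), the optimal pair has an adjoint state in $L^1(Q)$.*

*If (a) fails, then (c) fails for some $f$ which is of class $C^\infty$ in $Q$ outside a compact set of measure zero.*

The proof uses the following result.

**Simons' inequality** (Simons (1972)) *Let $\{\psi_j\}$ be a uniformly bounded sequence of real functions on a set $S$. Assume that $\sum c_j\psi_j$ attains its supremum on $S$ whenever $c_j\ge0$ and $\sum c_j=1$. Then*
$$\sup_S\,\limsup_{j\to\infty}\psi_j\ \ge\ \inf\Big\{\sup_S\psi;\ \psi\in\operatorname{conv}\{\psi_j\}\Big\}.$$

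*Proof of Theorem 1.* The implication (b) ⇒ (c) is trivial.

**(a) ⇒ (b).** Write (1) as $I_g(y)+I_h(u)$, put $\rho=1-\|f\|_\infty$, and let $(y^*,u^*)$ be optimal. For $k\in C_0(Q)$ define
$$V(k)=\inf\{I_g(y)+I_h(u);\ \mathcal Wy=u+f+k,\ |u|\le1\}.$$
This function is convex and finite at $0$. The choice $y=0$, $u=-f-k$ shows that it is bounded above for $\|k\|_\infty\le\rho$. Hence there is $p\in\mathcal M$ such that $V(k)\ge V(0)-\langle p,k\rangle$ for all $k$.

Let $\varphi\in\mathcal D$, and let $z\in C_0(Q)$ satisfy $|z-f|\le1$. Taking $k=\mathcal W\varphi-z$, $y=\varphi$ and $u=z-f$, we find
$$I_g(\varphi)+\langle p,\mathcal W\varphi\rangle+I_h(z-f)-\langle p,z\rangle\ge V(0).\tag{8}$$
For $z=0$ this shows that $\langle p,\mathcal W\varphi\rangle$ is bounded on $\{\varphi\in\mathcal D;\ \|\varphi\|_2\le1\}$. So $\mathcal Wp=-\eta$ with $\eta\in L^2(Q)$. Since $I_g$ is continuous on $L^2(Q)$, we may replace the first two terms of (8) by $I_g(y)-\int\eta y$, for any $y\in L^2(Q)$.

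Now let $\tilde u$ be a Borel function with $|\tilde u|\le1$, and let $E$ be a Borel null set carrying $p_s$. Put
$$z=\tilde u+f\ \text{ off }E,\qquad z=\rho\,\frac{dp_s}{d|p_s|}\ \text{ on }E.$$
Then $|z-f|\le1$. Approximate $z$, almost everywhere for $dx\,dt+|p_s|$, by functions in $C_c(Q)$, and truncate them to $[f-1,f+1]$. This interval contains $0$, so the truncations remain in $C_c(Q)$. By dominated convergence,
$$I_g(y)-\int\eta y+I_h(\tilde u)-\int p_a(\tilde u+f)-\rho\|p_s\|\ge I_g(y^*)+I_h(u^*).$$

By (a) we have $\mathcal Wp_a=-\eta$, and so (6) gives $\int p_a(u^*+f)=-\int\eta y^*$. Therefore
$$\Big[I_g(y)-I_g(y^*)-\int\eta(y-y^*)\Big]+\Big[I_h(\tilde u)-I_h(u^*)-\int p_a(\tilde u-u^*)\Big]\ge\rho\|p_s\|.$$
The choice $(y,\tilde u)=(y^*,u^*)$ yields $p_s=0$. Varying $y$ and $\tilde u$ separately on arbitrary measurable sets yields the two inclusions in (3).

**(c) ⇒ (a).** Suppose that $\mathcal Ww=\zeta\in L^2(Q)$ and $\mathcal Ww_s\ne0$. We normalize $\|w_s\|=1$ and set
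$$\ell(y,z)=\int\zeta y-\int w_az.$$
Let $\Phi(f)$ denote the minimum of (7) with forcing $f$.

*Step 1. A reference solution.* There is a mode $e$, with $\mathcal We=\beta e$, such that $\beta\langle w_s,e\rangle\ne0$. For a real constant $c$ put
$$p_0=u_0=ce,\qquad y_0=-\beta p_0,\qquad f_0=-(1+\beta^2)p_0.$$
Then $\mathcal Wy_0=u_0+f_0$ and $\mathcal Wp_0=-y_0$. Choose the size and sign of $c$ so that $\|f_0\|_\infty\le1/2$ and
$$\gamma:=\ell(y_0,u_0+f_0)=\langle w_s,\mathcal Wy_0\rangle>0.$$
Note that $\gamma\le1/2$.

Put $\Phi_0=\frac12\int(y_0^2+u_0^2)$. If $(y,u)$ is admissible for a forcing $f$, then expanding the squares and using (6) gives
$$\frac12\int(y^2+u^2)=\Phi_0-\int p_0(f-f_0)+\frac12\|y-y_0\|_2^2+\frac12\|u-u_0\|_2^2.\tag{9}$$
In particular, $\Phi(f_0)=\Phi_0$.

*Step 2. Perturbation near a null set.* Choose disjoint compact null sets $E_\pm\subset Q$ such that $\pm w_s\ge0$ on $E_\pm$ and $|w_s|(E_+\cup E_-)\ge1-\gamma/8$. For $j\ge1$ choose $\chi_j^\pm\in C_c^\infty(Q)$ with values in $[0,1]$ and disjoint supports, such that $\chi_j^\pm$ equals $1$ on $E_\pm$ and is supported within distance $1/j$ of $E_\pm$. Define
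$$f_j=(1-\chi_j^+-\chi_j^-)f_0-(1-\gamma/4)(\chi_j^+-\chi_j^-).$$
Then
$$\|f_j\|_\infty\le1-\gamma/4,\qquad f_j\to f_0\ \text{a.e.},\qquad\langle w_s,f_j\rangle\le-1+\gamma/2.$$
By (5), every pair admissible for a forcing $f\in\operatorname{conv}\{f_j;\ j\ge1\}$ satisfies
$$\ell(y,u+f)\le\gamma/2.\tag{10}$$

We claim that there are $j_0\ge1$ and $\delta>0$ such that
$$\Phi(f)\ge\Phi_0+\delta,\qquad\forall f\in\operatorname{conv}\{f_j;\ j\ge j_0\}.\tag{11}$$
Otherwise there are $\tilde f_i\in\operatorname{conv}\{f_j;\ j\ge i\}$ with $\Phi(\tilde f_i)\le\Phi_0+1/i$. Since $\tilde f_i\to f_0$ in $L^2$, (9) shows that the optimal pairs $(y_i,u_i)$ converge to $(y_0,u_0)$ in $L^2$. The functions $u_i+\tilde f_i$ are bounded by $2$, and $w_a\in L^1(Q)$. Hence $\ell(y_i,u_i+\tilde f_i)\to\gamma$, which contradicts (10).

*Step 3. Duality.* Let $h_0^*(s)=\max_{|u|\le1}(su-u^2/2)$. This function is nonnegative and satisfies $|s|-1/2\le h_0^*(s)\le|s|$. For $p\in L^1(Q)$ with $\mathcal Wp\in L^2(Q)$, put
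$$\Psi_f(p)=-\frac12\|\mathcal Wp\|_2^2-\int h_0^*(p)-\int fp.$$
Young's inequality and (6) give $\Psi_f(p)\le\Phi(f)$, with equality if $p$ is an adjoint state for $f$.

If $\|f\|_\infty\le1-\gamma/4$, then, since $\Phi(f)\ge0$, every adjoint state belongs to
$$S=\Big\{p\in L^1(Q);\ \mathcal Wp\in L^2(Q),\ \frac12\|\mathcal Wp\|_2^2+\frac\gamma4\|p\|_1\le\frac{|Q|}2\Big\}.$$
The functions $\Psi_{f_j}$ are uniformly bounded on $S$.

Consider the forcings
$$f=\sum_{j\ge j_0}c_jf_j,\qquad c_j\ge0,\quad\sum c_j=1.\tag{12}$$
Each of them satisfies (ii), and $\Psi_f=\sum c_j\Psi_{f_j}$. Assume that each of them admits an adjoint state. Then $\Psi_f$ attains its supremum $\Phi(f)$ on $S$. Moreover, $\Psi_{f_j}(p)\to\Psi_{f_0}(p)$ for every $p\in S$, by dominated convergence. Simons' inequality and (11) give
$$\Phi_0+\delta\le\sup_S\Psi_{f_0}\le\Phi_0,$$
which is absurd.

Thus some forcing of the form (12) admits no adjoint state. It is smooth in $Q\setminus(E_+\cup E_-)$, because there the sum $\sum c_j(f_j-f_0)$ is locally finite. $\square$

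## 4 FAILURE OF THE MAXIMUM PRINCIPLE

**Theorem 2** *For every $n\ge2$ there is a bounded domain $\Omega\subset\mathbb R^n$ with real analytic boundary such that $(\Omega,T)$ lacks the splitting property whenever $T/\pi$ is rational. Consequently, for each such $T$ there is $f\in C(\overline Q)$, with $\|f\|_\infty<1$, for which the optimal pair for the cost (7) has no adjoint state in $L^1(Q)$.*

*Proof.* The splitting property is unchanged when $\Omega$ and $T$ are dilated by the same factor. So it is enough to find $\Omega$ and $d>0$ such that it fails whenever $T/d$ is rational.

*Step 1. The domains.* For $0<\varepsilon\le1$, the ellipse $\Gamma(\theta)=(\cos\theta,\varepsilon\sin\theta)$ has speed and curvature
$$\sigma=(\sin^2\theta+\varepsilon^2\cos^2\theta)^{1/2},\qquad\kappa=\varepsilon\sigma^{-3}.$$
Let $\nu=(\nu_1,\nu_2)$ be its outer unit normal. For $0<d\le1$ put
$$\omega=\{\Gamma(\theta)+r\nu(\theta);\ \theta\in\mathbb R/2\pi\mathbb Z,\ 0<r<d\}.$$
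In the coordinates $(\theta,r)$, the metric is $dr^2+J^2d\theta^2$ with $J=\sigma(1+r\kappa)$.

If $n=2$, take $\Omega=\omega$ and $M=J$. If $n\ge3$, take $R\ge3$ and
$$\Omega=\{(x',x_n)\in\mathbb R^{n-1}\times\mathbb R;\ (|x'|-R,x_n)\in\omega\},\qquad M=J\xi^{n-2},$$
where $\xi=|x'|=R+\cos\theta+r\nu_1(\theta)$. In both cases $\Omega$ is connected and its boundary is analytic.

For $\psi=\psi(\theta,r)$, a direct computation gives
$$-\Delta(M^{-1/2}\psi)=M^{-1/2}(-\psi_{rr}+L_r\psi),\qquad L_r\psi=-(J^{-2}\psi_\theta)_\theta+q_r\psi,\tag{13}$$
where
$$q_r=-\frac{5J_\theta^2}{4J^4}+\frac{J_{\theta\theta}}{2J^3}-\frac{J_r^2}{4J^2}+\frac{(n-2)(n-4)}{4\xi^2}.\tag{14}$$
The last term is absent for $n=2$.

*Step 2. Choice of the parameters.* The mean $L=d^{-1}\int_0^dL_r\,dr$ is a periodic Sturm–Liouville operator on $L^2(0,2\pi)$. Its coefficients are jointly continuous in $\theta$, $\varepsilon$, $d$ and $1/R$, including at $d=0$ and $1/R=0$. By the min-max principle, its second eigenvalue $\Lambda(\varepsilon,d,1/R)$ is continuous.

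For $d=1/R=0$, the quadratic form of $L$ at $\psi=\sigma^{1/2}\phi$ is
$$\int_0^{2\pi}\Big(\frac{\phi'^2}{\sigma}-\frac{\varepsilon^2\phi^2}{4\sigma^5}\Big)d\theta.\tag{15}$$
If $\varepsilon=1$, the eigenvalues are $k^2-1/4$ with $k\in\mathbb Z$. Hence $\Lambda(1,0,0)=3/4$.

Next consider (15) on the span of $1$ and $\cos\theta$. The cross term vanishes because $\sigma$ has period $\pi$, and the value at $\phi=1$ is negative. For $\phi=\cos\theta$, the first term contributes at most $4$, since $\sigma\ge|\sin\theta|$. On $|\theta|\le\varepsilon$ we have $\sigma^2\le2\varepsilon^2$ and $\cos^2\theta\ge1/4$, so the second term contributes at most $-c\varepsilon^{-2}$, with $c>0$. Hence $\Lambda(\varepsilon_0,0,0)<0$ for some $\varepsilon_0\in(0,1)$.

Fix $d>0$ and $1/R>0$ so small that
$$\Lambda(\varepsilon_0,d,1/R)<0<\Lambda(1,d,1/R).$$
Then $\Lambda(\varepsilon,d,1/R)=0$ for some $\varepsilon\in(\varepsilon_0,1)$. For this $\varepsilon$ there is a smooth real periodic function $a(\theta)\not\equiv0$ such that
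$$\int_0^dL_ra\,dr=0.\tag{16}$$

*Step 3. The function $L_ra$ does not vanish identically.* Since $\varepsilon<1$, the derivative $\kappa'$ has only four zeros. Fix $\theta$ with $\kappa'(\theta)a(\theta)\ne0$. Both $J$ and $\xi$ are affine in $r$, so $(L_ra)(\theta)$ is a rational function of $r$.

At $r=-1/\kappa(\theta)$ we have $J=0$ and $J_\theta=-\sigma\kappa'/\kappa\ne0$. The first term of (14) therefore produces a pole of order four there. All other terms in (13), (14) have poles of order at most three. Hence this rational function does not vanish identically on $(0,d)$.

*Step 4. The front and its tail.* Let $T/d$ be rational, and choose $\tau>0$ such that $T$ and $2d$ are integer multiples of $\tau$. Put
$$b(\theta,r)=-\frac12\int_0^r(L_sa)(\theta)\,ds.$$
By (16), $b$ vanishes at $r=0$ and at $r=d$. For a smooth $\tau$-periodic function $F$, define
$$w_F=M^{-1/2}\Big\{a\big[F'(t-r)-F'(t+r)\big]+b\big[F(t-r)+F(t+r)\big]\Big\}.$$
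This function is smooth, $T$-periodic and zero on $\partial\Omega$. By (13),
$$M^{1/2}\mathcal Ww_F=(L_ra+2b_r)\big[F'(t-r)-F'(t+r)\big]+(L_rb-b_{rr})\big[F(t-r)+F(t+r)\big].\tag{17}$$
The first coefficient is zero by the choice of $b$.

Let $F$ run through the Fejér means of the $\tau$-periodic function $F_0$ which equals $1/2-s/\tau$ for $0<s<\tau$. Its derivative is $\delta_\tau-1/\tau$, where $\delta_\tau$ is the sum of the unit masses at the points of $\tau\mathbb Z$. The functions $w_F$ converge weak star to the measure $w\in\mathcal M$ with
$$w_s=M^{-1/2}a\big[\delta_\tau(t-r)-\delta_\tau(t+r)\big],\qquad w_a=M^{-1/2}b\big[F_0(t-r)+F_0(t+r)\big].$$
Passing to the limit in (4) and (17), we obtain $\mathcal Ww\in L^\infty(Q)$.

The same computation with $b$ replaced by $0$ gives
$$\mathcal Ww_s=M^{-1/2}(L_ra)\big[\delta_\tau(t-r)-\delta_\tau(t+r)\big].$$
The two measures in brackets are mutually singular, so $\mathcal Ww_s\ne0$ by Step 3. Thus the splitting property fails, and Theorem 1 gives the last assertion. $\square$

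**Examples.**

**1°. A convex domain.** Let $n\ge4$, $T=4$ and $\Omega=B\times\Omega'$. Here $B$ is the unit ball of $\mathbb R^3$, and $\Omega'\subset\mathbb R^{n-3}$ is a cube with first Dirichlet eigenvalue $2$ and eigenfunction $\chi$. We show that the splitting property fails.

Let $r$ be the radial variable in $B$, and put $\omega_k=(k+\frac12)\pi=\mu_{2k+1}$. The positive roots of $\tan\alpha=\alpha$ are
$$\alpha_k=\omega_k-\omega_k^{-1}+O(k^{-3}),\qquad k\ge1.$$
The functions
$$\psi_k=\frac{x_1}{r^2}\Big(\cos\alpha_kr-\frac{\sin\alpha_kr}{\alpha_kr}\Big)=\frac{x_1}{r^2}\big(\cos\omega_kr+R_k(r)\big)$$
are Dirichlet eigenfunctions of $B$ with eigenvalues $\alpha_k^2$. They are bounded in $L^2(B)$, and $|R_k(r)|\le C/(kr)$. Consider
$$w=\chi\sum_{k\ge1}\psi_k\cos\omega_kt.$$

The series $r\sum R_k(r)\cos\omega_kt$ converges in $L^2(dr\,dt)$. Hence the terms $R_k$ contribute to $w$ a function in $L^1(Q)$. Also,
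$$\sum_{k\ge0}\cos\omega_ks=\Pi(s):=\sum_{j\in\mathbb Z}(-1)^j\delta(s-2j).$$
Therefore $w\in\mathcal M$, and
$$w_s=\chi\,\frac{x_1}{2r^2}\big[\Pi(t-r)+\Pi(t+r)\big].$$
Since $\alpha_k^2+2-\omega_k^2=O(k^{-2})$, we have $\mathcal Ww\in L^2(Q)$.

If $\mathcal Ww_s$ were zero, the coefficient $\chi x_1r^{-2}\cos\omega_0r$ of $\cos\omega_0t$ in $w_s$ would be a Dirichlet eigenfunction of $\Omega$. This is impossible, because it is unbounded.

**2°. The cube.** To illustrate the other side of the criterion, let $\Omega=(0,\pi)^n$ with $n\ge1$, and let $T/\pi$ be rational. Then the splitting property holds, by an argument of Meyer (1968).

The nonzero numbers $\lambda_j^2-\mu_k^2$ are bounded away from $0$. After subtracting a function in $L^2(Q)$, we may thus assume that $\mathcal Ww=0$. Extend $w$ to the torus $(\mathbb R/2\pi\mathbb Z)^n\times(\mathbb R/T\mathbb Z)$, oddly in each $x_i$. Its Fourier coefficients are supported in the zero set of a polynomial $P$ with integer coefficients, proportional to the symbol of $\mathcal W$.

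For each integer $N\ge1$, the Fourier projection onto $\{P\equiv0\bmod N\}$ is a finite linear combination of translations. It fixes $w$, and so it fixes $w_s$. As $N$ is arbitrary, $\mathcal Ww_s=0$.

**3°. The nonhomogeneous string.** Sections 2 and 3 apply without change to
$$\mathcal Wy=y_{tt}-v^{-1}(vy_x)_x,\qquad 0<x<\pi,$$
where $v\in C^\infty[0,\pi]$ is positive and $dx$ is replaced by $v\,dx$. Put $q=(\sqrt v)''/\sqrt v$, and let $T/\pi$ be rational. Then *the splitting property fails if and only if $\int_0^\pi q\,dx=0$ and $q\not\equiv0$.*

Indeed, (13) holds with $r=x$, $M=v$ and $L_r=q(r)$. There are three cases.

- If $q$ has mean zero and $q\not\equiv0$, Step 4 of the proof of Theorem 2 applies with $a=1$ and $d=\pi$.
- If $q\equiv0$, multiplication by $\sqrt v$ reduces the question to Example 2° with $n=1$.
- If the mean $\bar q$ is not zero, then $\lambda_j^2=j^2+\bar q+o(1)$, and the observation after Definition 1 applies.

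For instance, the maximum principle fails under (i), (ii) for $v(x)=\exp(8\pi^{-1}\sin x)$. Since $v'^2-2vv''=-4v^2q$, this coefficient satisfies condition (51) of Barbu (1996) as printed. That condition must therefore be strengthened, for example by replacing ess inf with ess sup, if it is to give a closed range and a finite dimensional kernel.

**Remark.** The principle cannot be saved by allowing an abnormal multiplier. If $p\in L^1(Q)$, $\mathcal Wp=0$ and $pu^*=|p|$ a.e., then (6) gives
$$0=\int p(u^*+f)\ge(1-\|f\|_\infty)\|p\|_1,$$
so that $p=0$. The proof of Theorem 1 gives no modulus of continuity for the exceptional forcing, and we make no claim about forcings which are smooth throughout $\overline Q$. We also leave open whether every convex domain in dimension two or three has the splitting property.
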